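# PAC IDENTIFICATION OF STATE-INVARIANT OBSERVATION FUNCTIONS: A SHORT PROOF THROUGH THE AM–GM INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The observation function of a *partially observable Markov decision process* (POMDP) is *state-invariant* if all states that admit an observation assign it the same probability. A recent theorem says that a least-squares program recovers such a function from observation traces, with *probably approximately correct* (PAC) guarantees. We give a short proof of this theorem. One application of the inequality $2\sqrt{ab}\le a+b$ bounds the distance between two state-invariant functions by the distance between the observation distributions they induce, even when the hidden state distributions differ. Hoeffding's inequality then finishes the proof. The argument needs no separate uniqueness lemma, perturbation analysis or compactness argument, and it gives an explicit dataset size.

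## 1 INTRODUCTION

In a POMDP, the distribution of observations depends both on where the system is and on what each state emits. When both are unknown, a change in one can conceal a change in the other. Anonymous (2027), henceforth *the source*, excludes this ambiguity through *state invariance* (SI). Its main result, Theorem 4.8, states that the global minima of a nonlinear program (NLP) are PAC estimates of an SI observation function.

The source first proves uniqueness for exact data. It then repeats that calculation with error terms, dividing by the unknown and the estimated emission probabilities. We replace both stages by a two-line calculation, which rests on the following feature of SI.

**Example 1.** A robot is in the left of two rooms with probability $a$. Its sensor reports the room, but fails with the same probability $\theta$ in either room. The observations *left*, *right* and *failure* have probabilities $(1-\theta)a$, $(1-\theta)(1-a)$ and $\theta$. Given two competing explanations $(\theta,a)$ and $(\hat\theta,\hat a)$, the mixed pairs $(\theta,\hat a)$ and $(\hat\theta,a)$ are valid models too. We thus have four probability vectors, and the two mixed vectors have the same coordinatewise product as the two original ones.

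The same holds for every SI model. After expanding a square, these four normalizations and the inequality of arithmetic and geometric means (AM–GM) give the estimate we need.

**Contributions.**

- *A short proof.* We derive the PAC theorem from one inequality (Section 4.3). The complete proof is Appendix A, and it cites only Hoeffding's inequality.
- *Full strength.* We treat the same program under no additional assumptions. The guarantee holds for all observations simultaneously, with an explicit dataset size of order $\varepsilon^{-2}\log(1/\delta)$.
- *Variants.* The same inequality covers the time-flattened NLP and its convex relaxation (Section 5). The main proof does not use these extensions.

## 2 RELATED WORK

**The original proof.** The problem, the programs and the theorem are due to the source. We keep its two routine steps: concentration of the empirical frequencies, and comparison of a minimizer with the true parameters. Its identity (13) is a linear combination of the four normalizations we use. We replace its Lemma 4.5, Theorem 4.6 and Lemma 4.7.

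This also avoids two gaps. The source works at one time step at which all observations have positive probability, and a periodic chain need not have such a step. Moreover, its derivation of (22) multiplies a sum over $z$ by the $z$-dependent factor $\hat q_z$.

**Coarse and missing data.** Identifying an observation with the set of states that admit it turns SI into *coarsening at random* (Heitjan & Rubin, 1991), with repeated sets allowed. The closest earlier result we know is that of Gill et al. (1997). They show by a likelihood argument that the observed distribution determines the coarsening probabilities of all sets that occur with positive probability.

One could combine that uniqueness with compactness and the law of large numbers to obtain the PAC theorem. This route needs a uniqueness proof followed by a limiting argument, and it gives no dataset size. Our two-line lemma does the work of both steps.

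For POMDPs, Wendland et al. (2026) prove PAC guarantees for particular classes of missingness. Chérief-Abdellatif & Näf (2026) and Zou et al. (2026) estimate the data distribution in a Hellinger distance weighted by the missingness mechanism. In our lemma the two roles are reversed.

**Factorizations and Hellinger distance.** Writing a probability vector as a coordinatewise product of vectors from two dual convex sets is classical (Lozanovskii, 1969; Csiszár et al., 1990). The idea of comparing two such factorizations through their mixed products belongs to that literature, and Odell & Schlumprecht (1994) prove continuity of the factors under uniform convexity assumptions.

Applying AM–GM inside a Hellinger affinity is also a known device; see Daskalakis & Pan (2017). Foster & Rakhlin (2023, Lemma A.5) bound the Hellinger distance between conditional distributions by that between *joint* distributions. Our lemma shows that, under SI, the *observation marginals* suffice. We have not seen it stated or used for this problem.

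## 3 POMDPS AND STATE INVARIANCE

A POMDP has finite sets $S$, $A$ and $Z$ of states, actions and observations, a transition function, an initial distribution, and an observation function $O\colon S\to\mathrm{Distr}(Z)$. Under a behavior policy it generates states $\boldsymbol s^{(t)}$ and observations $\boldsymbol z^{(t)}\sim O(\boldsymbol s^{(t)})$ for $t=1,\dots,L$. We write $p^{(t)}$ for the distribution of $\boldsymbol s^{(t)}$.

**Definition 3.1.** Fix a relation ${\preceq}\subseteq Z\times S$. A vector $q\in[0,1]^Z$ is *admissible* if $\sum_{z:\,z\preceq s}q_z=1$ for every $s$. The function $O$ is *state-invariant* if $O(z\mid s)=q_z\mathbf 1_{z\preceq s}$ for an admissible $q$. We take $q_z=0$ if no state admits $z$.

For $p\in\mathrm{Distr}(S)$, let $p[z]:=\sum_{s:\,z\preceq s}p_s$. Under SI,

$$m^{(t)}_z:=\mathbb P(\boldsymbol z^{(t)}=z)=q_z\,p^{(t)}[z].$$

Dropping a time superscript denotes the average over $t=1,\dots,L$. Since $q$ does not depend on time, $m_z=q_z\,p[z]$.

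## 4 IDENTIFICATION THROUGH ONE INEQUALITY

Section 4.1 fixes the setting, Section 4.2 recalls the program, and Section 4.3 states the inequality and the theorem.

### 4.1 Problem statement

The dataset $\mathcal D$ consists of $N$ independent observation traces of length $L$. The dynamics, the behavior policy and $O$ are unknown. The goal is to estimate every entry of $O$ to within $\varepsilon$, with probability at least $1-\delta$.

**Assumption 1.** $O$ is SI with respect to a known relation $\preceq$.

**Assumption 2.** Every state has positive probability at some time $t\le L$.

**Remark 4.1.** The source assumes that the states form a Markov chain in which every state is reachable, and that $L\ge|S|$. This implies Assumption 2, because a shortest path contains at most $|S|$ states. We do not otherwise need the Markov property.

### 4.2 The nonlinear program

Let $c_z^{(t)}$ be the fraction of traces whose $t$-th observation is $z$.

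**Optimization Problem 1** ($\texttt{NLP}_{\texttt{main}}$ of the source). Over admissible $\hat q$ and $\hat p^{(1)},\dots,\hat p^{(L)}\in\mathrm{Distr}(S)$, minimize

$$\sum_{t=1}^L\sum_{z\in Z}\big(\hat m_z^{(t)}-c_z^{(t)}\big)^2,\qquad\text{where }\hat m^{(t)}_z:=\hat q_z\,\hat p^{(t)}[z].$$

Following Remark 4.4 of the source, we impose the *zero rule*: $\hat q_z=0$ whenever $z$ does not occur in $\mathcal D$. Section 5.1 treats the program without this rule.

### 4.3 Proving correctness of the NLP

The following lemma says that two SI models with close observation distributions have close emission probabilities. It requires no positivity assumption. Both results of this section are proved in Appendix A.

**Lemma 4.2 (Stability).** *For all admissible $q,\hat q$ and all $p,\hat p\in\mathrm{Distr}(S)$,*

$$\sum_z\big(p[z]+\hat p[z]\big)\Big(\sqrt{q_z}-\sqrt{\hat q_z}\Big)^2\le 2\sum_z\Big(\sqrt{q_z\,p[z]}-\sqrt{\hat q_z\,\hat p[z]}\Big)^2.\tag{1}$$

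Exact identifiability is the case in which the right-hand side vanishes. For finite data, we apply (1) to the time averages of the true and the fitted state distributions. Let $\mu:=\min\{m_z: q_z>0\}$, which is positive by Assumption 2.

**Theorem 4.3 (PAC identification; Theorem 4.8 of the source).** *Let $\varepsilon,\delta\in(0,1)$ and*

$$N\ \ge\ \frac{16\,|Z|}{\mu^2\varepsilon^2}\,\ln\frac{2L|Z|}{\delta}.\tag{2}$$

*With probability at least $1-\delta$, $\texttt{NLP}_{\texttt{main}}$ is feasible and each of its global minima satisfies $|O(z\mid s)-\hat q_z|\le\varepsilon$ for all $z\preceq s$.*

The error guarantee is trivial if $\varepsilon\ge1$ or $\delta\ge1$.

**Remark 4.4.** The source's theorem asserts that a sufficient $N$ exists. Its proof proposes a value that, unlike (2), does not depend on how rare the observations are. Appendix C shows that this value does not suffice under the zero rule.

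## 5 TOWARD OTHER PROGRAMS

Lemma 4.2 does not depend on how the estimate was computed, so it also applies to other programs. The proofs are in Appendix B.

### 5.1 Dropping the zero rule

Let $\nu>0$ be the minimum of $p[z]$ over the observations admitted by some state.

**Corollary 5.1.** *Without the zero rule, the conclusion of Theorem 4.3 holds whenever $N\ge128\,|Z|^2\nu^{-2}\varepsilon^{-4}\ln(2L|Z|/\delta)$. If all $q_z$ are positive, it also holds under (2).*

### 5.2 Flattening and convexifying

The source also introduces two programs that use only the averaged frequencies $c_z$. Both set $\hat q_z=0$ for unseen observations and omit them from all sums.

- $\texttt{NLP}_{\texttt{flat}}$ minimizes $\sum_z(\hat q_z\hat p[z]-c_z)^2$ over admissible $\hat q$ and $\hat p\in\mathrm{Distr}(S)$.
- $\texttt{DCP}_{\texttt{flat}}$ minimizes $\sum_s r_s^2$ over $r\in\mathbb R^S$ and $\hat p\in\mathrm{Distr}(S)$, subject to $\hat p[z]>0$ for all seen $z$ and $\sum_{z\preceq s}c_z/\hat p[z]-1\le r_s$ for all $s$. Its estimate is $\hat q_z:=c_z/\hat p[z]$.

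**Corollary 5.2.** *Under (2), the conclusion of Theorem 4.3 holds for both programs.*

## 6 CONCLUSIONS AND FUTURE WORK

Under SI, every admissible emission vector can be paired with every state distribution. Together with AM–GM, this fact gives identifiability and stability in one step, and the PAC theorem follows by concentration.

**Limitations and future work.** We do not claim that the dataset sizes are optimal. As in the source, they depend on the unknown model, and the guarantees concern global minima. A natural next step is a version of (1) for approximately state-invariant functions.

## AI USE STATEMENT

This paper was written by an AI system. The accounts of work published before 2000 are from memory. Of that work, the proofs use only Hoeffding's inequality, which is stated in Appendix A.

## REFERENCES

Anonymous. Learning the observation function in POMDPs: Identifiability through state invariance. Under review at ICLR, 2027.

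Badr-Eddine Chérief-Abdellatif and Jeffrey Näf. Asymptotics of nonparametric estimation under general non-monotone MAR missingness: A Bayesian approach. arXiv:2603.23449, 2026.

Imre Csiszár, János Körner, László Lovász, Katalin Marton, and Gábor Simonyi. Entropy splitting for antiblocking corners and perfect graphs. *Combinatorica*, 10(1):27–40, 1990.

Constantinos Daskalakis and Qinxuan Pan. Square Hellinger subadditivity for Bayesian networks and its applications to identity testing. In *COLT*, 2017.

Dylan J. Foster and Alexander Rakhlin. Foundations of reinforcement learning and interactive decision making. arXiv:2312.16730, 2023.

Richard D. Gill and Peter D. Grünwald. An algorithmic and a geometric characterization of coarsening at random. *Annals of Statistics*, 36(5):2409–2422, 2008.

Richard D. Gill, Mark J. van der Laan, and James M. Robins. Coarsening at random: Characterizations, conjectures, counter-examples. In *Proceedings of the First Seattle Symposium in Biostatistics*, pp. 255–294. Springer, 1997.

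Daniel F. Heitjan and Donald B. Rubin. Ignorability and coarse data. *Annals of Statistics*, 19(4):2244–2253, 1991.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

G. Ya. Lozanovskii. On some Banach lattices. *Siberian Mathematical Journal*, 10:419–431, 1969.

Edward Odell and Thomas Schlumprecht. The distortion problem. *Acta Mathematica*, 173:259–281, 1994.

Joshua Wendland, Markel Zubia, Roman Andriushchenko, Maris F. L. Galesloot, Milan Češka, Henrik von Kleist, Thiago D. Simão, Maximilian Weininger, and Nils Jansen. Missingness-MDPs: Bridging the theory of missing data and POMDPs. arXiv:2605.12262, 2026.

Yating Zou, Huimin Hu, Gitte Kremling, and Jeffrey Näf. Asymptotics of nonparametric estimation under general non-monotone MAR missingness: A nonparametric maximum likelihood approach. arXiv:2608.10113, 2026.

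## A PROOFS FROM SECTION 4.3

We use one external result (Hoeffding, 1963): the average of $N$ independent, identically distributed Bernoulli variables differs from its mean by more than $\eta$ with probability at most $2e^{-2N\eta^2}$.

**Lemma 4.2 (Stability).** *Inequality (1) holds for all admissible $q,\hat q$ and all $p,\hat p\in\mathrm{Distr}(S)$.*

*Proof.* We have $\sum_zq_z\,p[z]=\sum_sp_s\sum_{z\preceq s}q_z=1$, and likewise for the other three pairings of $q,\hat q$ with $p,\hat p$. Expanding the squares and applying AM–GM,

$$\begin{aligned}
\sum_z\big(p[z]+\hat p[z]\big)\Big(\sqrt{q_z}-\sqrt{\hat q_z}\Big)^2
&=4-2\sum_z\big(p[z]+\hat p[z]\big)\sqrt{q_z\hat q_z}\\
&\le4-4\sum_z\sqrt{q_zp[z]\;\hat q_z\hat p[z]}
\;=\;2\sum_z\Big(\sqrt{q_zp[z]}-\sqrt{\hat q_z\hat p[z]}\Big)^2.\qquad\square
\end{aligned}$$

**Theorem 4.3 (PAC identification).** *Under (2), with probability at least $1-\delta$, $\texttt{NLP}_{\texttt{main}}$ is feasible and each of its global minima satisfies $|O(z\mid s)-\hat q_z|\le\varepsilon$ for all $z\preceq s$.*

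*Proof.* An observation with $q_z=0$ almost surely never occurs, so the zero rule estimates it exactly. Delete these observations from $Z$, which preserves (2). Now $p[z]\ge m_z\ge\mu$ for all $z$.

Put $\eta:=\mu\varepsilon/\sqrt{32|Z|}$. By Hoeffding's inequality, a union bound and (2), with probability at least $1-\delta$,

$$|c_z^{(t)}-m_z^{(t)}|\le\eta\quad\text{for all }z,t.\tag{3}$$

Assume (3). Every observation occurs, since $c_z\ge\mu-\eta>0$, so the true parameters are feasible. In the Euclidean norm over pairs $(z,t)$, the array $(\hat m^{(t)}_z)$ of a global minimum is therefore at least as close to $(c^{(t)}_z)$ as $(m^{(t)}_z)$ is. Convexity of the square and the triangle inequality give

$$\sum_z(\hat m_z-m_z)^2\le\frac1L\sum_{z,t}\big(\hat m^{(t)}_z-m^{(t)}_z\big)^2\le\frac4L\sum_{z,t}\big(c^{(t)}_z-m^{(t)}_z\big)^2\le4|Z|\eta^2.\tag{4}$$

The time averages satisfy $m_z=q_zp[z]$ and $\hat m_z=\hat q_z\hat p[z]$, so Lemma 4.2 applies to them. For $a\in(0,1]$ and $b\in[0,1]$, factoring $a-b$ gives $(a-b)^2/4\le(\sqrt a-\sqrt b)^2\le(a-b)^2/a$. Hence, for every $z$,

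$$\frac\mu4(q_z-\hat q_z)^2\le p[z]\Big(\sqrt{q_z}-\sqrt{\hat q_z}\Big)^2\overset{(1)}{\le}2\sum_{y\in Z}\Big(\sqrt{m_y}-\sqrt{\hat m_y}\Big)^2\overset{(4)}{\le}\frac{8|Z|\eta^2}{\mu}=\frac\mu4\varepsilon^2.\tag{5}$$

Since $O(z\mid s)=q_z$ whenever $z\preceq s$, the claim follows. $\square$

## B PROOFS FROM SECTION 5

*Proof of Corollary 5.1.* Put $\eta:=\nu\varepsilon^2/(16|Z|)$. For the stated $N$, event (3) has probability at least $1-\delta$. The true parameters are now always feasible, so (3) implies (4). Using (1), the bound $(\sqrt a-\sqrt b)^2\le|a-b|$ and Cauchy–Schwarz, every $z$ admitted by some state satisfies

$$\frac\nu4(q_z-\hat q_z)^2\le2\sum_y|m_y-\hat m_y|\le4|Z|\eta=\frac\nu4\varepsilon^2.$$

If all $q_z$ are positive, the proof of Theorem 4.3 applies with nothing to delete. $\square$

*Proof of Corollary 5.2.* Follow the proof of Theorem 4.3 up to (3). Then every remaining observation occurs, and $|c_z-m_z|\le\eta$. Write $\hat m_z:=\hat q_z\hat p[z]$.

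For $\texttt{NLP}_{\texttt{flat}}$, comparison with the feasible point $(p,q)$ gives $\sum_z(\hat m_z-m_z)^2\le4|Z|\eta^2$, and (5) follows.

For $\texttt{DCP}_{\texttt{flat}}$, let $p^*$ maximize the continuous function $x\mapsto\prod_zx[z]^{c_z}$ on $\mathrm{Distr}(S)$. This function is positive at the uniform distribution, so all $p^*[z]$ are positive. The derivative of its logarithm at $p^*$ toward the point mass at $s$ is $\sum_{z\preceq s}c_z/p^*[z]-1$, and it must be nonpositive. Thus $r=0$ is feasible.

Consequently, every optimum satisfies $\sum_{z\preceq s}\hat q_z\le1$ for all $s$, and in particular $\hat q_z\le1$. Also, $\hat m=c$ sums to one. In the display proving Lemma 4.2, the first equality becomes "$\le$" and the rest is unchanged. Hence (1) holds, and (5) follows from $\sum_z(\hat m_z-m_z)^2\le|Z|\eta^2$. $\square$

## C RARE OBSERVATIONS MATTER UNDER THE ZERO RULE

The source's proof proposes a dataset size polynomial in $|Z|$, $1/\varepsilon$, $\ln(L/\delta)$ and $1/\min_zp^{(t)}[z]$. We show that no such size suffices under the zero rule. The construction is in the spirit of the Fibonacci example of Gill & Grünwald (2008).

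Take $3n$ observations $x_i,y_i,y_i'$, for $i=1,\dots,n$. Describe each state by the observations it admits, and take the $3n-1$ states

$$\{x_i,y_i\},\quad\{x_i,y_i'\}\quad(i\le n),\qquad\{y_i,y_i',x_{i+1}\}\quad(i<n).$$

Admissibility is equivalent to $q_{y_i}=q_{y_i'}=1-q_{x_i}$ and $q_{y_{i+1}}=2q_{y_i}$. Let the true values be $q_{y_i}=2^{i-n-1}$. Draw the states independently and uniformly, and let $L=|S|$. Then $p^{(t)}[z]\ge1/(3n-1)$ for all $z,t$.

Observation $y_1$ occurs in $\mathcal D$ with probability at most $NL2^{-n}$. Each $x_i$ has probability at least $1/L$ per step, so it is absent with probability at most $e^{-N}$.

Suppose that $y_1$ is absent and all $x_i$ occur. The program is then feasible, by taking $\hat q_{x_i}=1$ and $\hat q_{y_i}=\hat q_{y'_i}=0$. However, the zero rule forces $\hat q_{y_n}=2^{n-1}\hat q_{y_1}=0$, whereas $q_{y_n}=1/2$.

Every global minimum therefore has error at least $1/2$, with probability at least $1-NL2^{-n}-ne^{-N}$. This probability tends to one whenever $N\ge n$ grows polynomially in $n$.
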